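\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newcommand{\RSS}{{\rm RSS}}
\newcommand{\EBIC}{{\rm EBIC}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf 1}

\begin{document}

\begin{center}
{\Large\bf Extended BIC with tapering effects: false discoveries and the roughness of the error distribution}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\sc Summary}

When the effects in a linear model taper off to zero, no criterion can find all the relevant features. One may still ask that the extended Bayes information criterion (EBIC) leave out the features that are pure noise. We determine how large the candidate models may be for this to hold, when the noise features are Gaussian, the rest of the design is arbitrary and the effects have no lower bound. The answer depends on the local regularity of the error distribution. With $n$ observations and $p$ features, errors with finite Fisher information allow model sizes $o(n/\ln p)$. For every sub-Gaussian error distribution, and $p\ge n^3$, we give the critical size up to powers of $\ln n$ in terms of an explicit roughness index. For uniform or discrete errors it is only $(n/\ln p)^{1/2}$, and every exponent between $1/2$ and $1$ occurs. Below the critical size we find the sharp ranges of the EBIC parameter $\gamma$. Above it, there are designs on which EBIC selects pure noise for every fixed $\gamma$.

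\section{Introduction}

The EBIC of Chen and Chen \cite{CC} is a standard criterion for feature selection when the number of features $p$ exceeds the sample size $n$. Luo and Chen \cite{LC} studied it for a diverging number of relevant features, motivated by applications in which the effects taper off. They proved selection consistency among models of size at most $k_n$, where $k_n\ln p=o(n)$. Their proof rests on a \emph{consistency condition}, under which every relevant feature is strong enough to be found. Their simulations suggest that part of the conclusion survives when features are missed. In one setting of their Table 2, EBIC finds only 31\% of the relevant features, yet its false discovery rate is 1.7\%.

This leads to the question of the present article. \emph{If the consistency condition is dropped, does EBIC still exclude features that have nothing to do with the response or with the relevant features?} The model in \cite{LC} asks only that the errors be i.i.d.\ with finite variance, although the proof treats them as normal. We therefore pose the question for a general error distribution.

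The difficulty is that, without the consistency condition, exponentially many submodels may be nearly tied. A noise feature can then enter together with whichever of them suits it best. A union bound over submodels controls this effect when $k_n^2\ln p=o(n)$. We show that this square-root restriction can be removed for normal, logistic, Laplace and Student errors with finite variance, and that it is essentially necessary for uniform errors. Light tails are thus not enough. What matters is how much probability the error distribution puts on intervals of length $(\ln p/n)^{1/2}$, compared with the tail containing the interval.

Earlier work on criteria of this type falls mainly into two groups. The first establishes consistency under conditions on the signal, see \cite{KKC,Szulc,Rossell}; non-normal errors enter there through their tails. The second studies error rates for orthogonal designs, where selection reduces to multiple testing, see \cite{ABDJ} and the survey \cite{BF}, which treats independent regressors by simulation. Three papers are closer to our question. Song and Cheng \cite{SC} studied false discoveries of penalized estimators in the normal means and Gaussian regression models. They conjectured that suitably monotone selection consistent estimators make no false discovery in Gaussian regression under a growth condition. Zhu and Wu \cite{ZW} proved that best subsets smaller than the true model contain no false feature, under a condition on a projected signal margin. Kos and Bogdan \cite{KB} proved that the false discovery rate of SLOPE vanishes for Gaussian designs, assuming strong signals and square-root sparsity. We know of no earlier result relating the false discoveries of a least squares criterion to the local regularity of the errors.

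The proofs borrow several ideas. Stein's identity was used to measure the cost of model search in \cite{Tib}. Near-maximizers of Gaussian processes are commonly studied by perturbing the process, see \cite{Chat} and, for recent bounds, \cite{Ota}. Separating a Gaussian column from the rest of the design was used to pass square-root sparsity for the LASSO in \cite{JM}. Our treatment of general errors replaces the density-quantile function by a concave majorant, a device taken from the theory of convex $M$-estimation in \cite{FKXS}.

The main results are stated in \S 2. In \S 3 they are applied to particular error distributions. All proofs of theorems and lemmas are in the Appendix.

\section{False discoveries of EBIC without the consistency condition}

Consider the linear model
\[
y=\mu+\epsilon,\qquad \mu=X\beta,
\]
where $X$ is $n\times p_n$. The errors $\epsilon_i$ are i.i.d.\ with mean zero and finite positive variance, and their distribution does not depend on $n$. After rescaling we take the variance to be 1.

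For a submodel $s\subset\{1,\dots,p_n\}$, let $\nu(s)$ be its size, $X(s)$ the corresponding columns and $H(s)$ the projection onto their span. Put
\[
Q(s)=I-H(s),\qquad \RSS(s)=\|Q(s)y\|^2,\qquad \Delta(s)=\|Q(s)\mu\|^2 .
\]
For a fixed $\gamma\ge0$, the criterion is
\[
\EBIC_\gamma(s)=n\ln\frac{\RSS(s)}{n}+\pi(\nu(s)),\qquad
\pi(\ell)=\ell\ln n+2\gamma\ln\binom{p_n}{\ell}.
\]
Let $\hat s$ minimize $\EBIC_\gamma(s)$ subject to $\nu(s)\le k_n$. We assume throughout that
\[
n\le p_n\le \exp(n^{\kappa})\ \text{ for some }\kappa<1,\qquad k_n\ge1,\qquad L_n:=k_n\ln p_n=o(n),
\]
and that the following condition holds.

\medskip
\noindent{\bf Noise Feature Condition}: {\it The features are divided into two sets $A$ and $N$. The matrix $X(A)$ and the vector $\beta$ are non-random, and $\beta_j=0$ for $j\in N$. The rows of $X(N)$ are i.i.d.\ $N(0,\Sigma)$ with $\Sigma$ positive definite, and are independent of $\epsilon$.}

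\medskip
We call the members of $N$ noise features. They may be strongly correlated with each other. The set $A$ holds the relevant features and any others that are associated with them. There is no condition on the size of $A$, on the eigenvalues of $X(A)$ or on the smallest effect. Sparsity will enter only through the approximation error
\[
\Delta_n^*=\min\{\Delta(s):s\subset A,\ \nu(s)\le k_n\}.
\]
This is zero if there are at most $k_n$ relevant features, as in \cite{LC}.

A noise feature of unit variance on the verge of selection has a fitted coefficient of order
\[
t_n=\sqrt{\ln p_n/n},
\]
so we examine the error distribution on this scale. For an interval $[x,x+t]$, define its average density and the smaller tail containing it by
\[
f(x,t)=\frac{P(x\le\epsilon_1\le x+t)}{t},\qquad
u(x,t)=\min\{P(\epsilon_1\ge x),P(\epsilon_1\le x+t)\}.
\]
The \emph{roughness index} is
\[
J(t)=\sup_{x:\,f(x,t)>0}\frac{\min\{f(x,t),f(x,t)^2\}}{u(x,t)} .
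\]
For $0<t\le1$ we have $c\le J(t)\le 1/t$ with an absolute constant $c>0$. The upper bound holds because $tf\le u$, and the lower bound because $P(|\epsilon_1|\le2)\ge3/4$.

We also write $f_t$ and $F_t$ for the density and distribution function of $\epsilon_1+t\xi_1$, where $\xi_1$ is an independent standard normal variable. Its Fisher information is ${\cal I}(t)=\int (f_t')^2/f_t$.

\begin{theorem}
Suppose that one of the following holds.
\begin{itemize}
\item[(i)] The errors have an absolutely continuous density with finite Fisher information, and $\Delta_n^*=o(n)$.
\item[(ii)] The errors are sub-Gaussian, $\Delta_n^*=O(k_n\ln p_n)$, and
\[
k_n\ln p_n\cdot\min\{J(t_n)(\ln n)^4,\ {\cal I}(t_n),\ k_n\}=o(n).
\]
\end{itemize}
Then there is a sequence $\rho_n\to0$ such that
\begin{equation}\label{main}
P\left\{\nu(\hat s\cap N)\le p_n^{1-\gamma+\rho_n}\,n^{-1/2}\,\nu(\hat s)^\gamma\right\}\to1 .
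\end{equation}
\end{theorem}

The second theorem shows that $J$ is the right index for every sub-Gaussian distribution.

\begin{theorem}
Suppose that the errors are sub-Gaussian, $p_n\ge n^3$, and
\begin{equation}\label{above}
\frac{k_n\ln p_n\cdot J(t_n)}{n\ln n}\to\infty .
\end{equation}
Then there are designs and coefficients satisfying the noise feature condition, with $\Sigma=I$, $\beta_j\ne0$ for all $j\in A$ and $\Delta_n^*=o(k_n\ln p_n)$, such that
\[
P(\hat s\cap N\neq\emptyset)\to1\quad\text{for every fixed }\gamma\ge0 .
\]
For standardized ${\rm Beta}(\alpha,\alpha)$ errors with $1<\alpha<2$, condition (\ref{above}) can be weakened to $k_nt_n^{\alpha}\to\infty$.
\end{theorem}

The theorems have the following consequences.

\begin{corollary}
Under the conditions of Theorem 1, let $\ln n/\ln p_n\to\zeta$ and $\ln k_n/\ln p_n\to\delta$.
\begin{itemize}
\item[(a)] If $\gamma(1-\delta)>1-\zeta/2$, then $P(\hat s\cap N=\emptyset)\to1$.
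\item[(b)] If $\gamma>1-\zeta/2$, then $\nu(\hat s\cap N)/\max\{1,\nu(\hat s)\}\to0$ in probability.
\end{itemize}
\end{corollary}

\begin{corollary}
Let the errors be sub-Gaussian, $p_n\ge n^3$ and $\gamma\ge2$, and put
\[
k_n^*=\frac{n}{J(t_n)\ln p_n}.
\]
Consider the supremum of $P(\hat s\cap N\ne\emptyset)$ over all designs and coefficients that satisfy the noise feature condition and $\Delta^*_n\le k_n\ln p_n$. It tends to 0 if $k_n=o(k_n^*/(\ln n)^4)$, and to 1 if $k_n/(k_n^*\ln n)\to\infty$.
\end{corollary}

In Corollary 1(a) and in the first half of Corollary 2, the bound in (\ref{main}) is eventually less than 1. For Corollary 1(b), the proportion is at most $p_n^{\rho_n}(p_n/\ell)^{1-\gamma}n^{-1/2}$ when $\ell=\nu(\hat s)\in[1,n]$. This is at most $p_n^{1-\gamma-\zeta/2+o(1)}$ if $\gamma\le1$, and at most $p_n^{\rho_n-\min\{\gamma-1,1/2\}}$ if $\gamma>1$.

Both thresholds in Corollary 1 are sharp. Take $\Sigma=I$, and let $A$ consist of $j$ orthogonal features with very large coefficients, where $j=k_n-1$ for (a) and $j=0$ for (b). The best submodel of $A$ is then $A$ itself. Adding the best noise feature lowers $n\ln\RSS$ by $(2+o_p(1))\ln p_n$. This exceeds the cost $\pi(j+1)-\pi(j)$ when the inequality for $\gamma$ is strictly reversed.

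For comparison, the consistency theorem of \cite{LC} requires $\gamma(1-\delta)>1+\delta-\zeta/2$. The threshold in (b) is the one found in \cite{CC} for a fixed number of strong effects. It continues to control the proportion of noise features when the effects are numerous and weak.

We now describe the tools for Theorem 1, dropping the subscript $n$. The letter $C$ denotes constants that do not depend on $n$, and $\xi$ is an $N(0,I_n)$ vector independent of $\epsilon$. Let $\bar H(s)$ be the projection onto the span of $\mu$ and $X(s)$, and put
\[
Z(v)=\max\{\|\bar H(s)v\|^2:s\subset A,\ \nu(s)\le k\}.
\]

\begin{lemma}
If $V$ has independent centered coordinates with bounded sub-Gaussian norms, then $P\{Z(V)>C(L+x)\}\le e^{-x}$ for $x\ge0$. Under the conditions of Theorem 1 there is a non-random $R=o(n)$ such that, for large $n$,
\[
L+\Delta^*\le R,\qquad EZ(\epsilon)\le R,\qquad P\{Z(\epsilon)\le R\}\to1 .
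\]
Under (ii) one can take $R=O(L)$.
\end{lemma}

\begin{lemma}
Let $t=t_n$, $J=J(t_n)$ and $u_r=\min\{F_r,1-F_r\}$. For all $r\ge t$ and all $x$,
\[
f_r(x)\le C\sqrt{\ln n}\,\left\{Ju_r(x)+\sqrt{Ju_r(x)}\right\}.
\]
\end{lemma}

Minimizing EBIC is the same as minimizing $w_s\RSS(s)$, where
\[
w_s=\exp\{[\pi(\nu(s))-\pi(k)]/n\}\in[1-CL/n,\,1].
\]
For a constant $C_1\ge1$, let ${\cal T}=\{s\subset A:\nu(s)\le k,\ \Delta(s)\le C_1R\}$, and define
\[
\Phi_s(v)=\tfrac12\left\{\|v\|^2-w_s\|Q(s)(\mu+v)\|^2\right\},\qquad
\Phi(v)=\max_{s\in{\cal T}}\Phi_s(v).
\]
These functions are convex because $w_s\le1$. The quantity
\[
\psi(r)=E\{\Phi(\epsilon+r\xi)\mid\epsilon\}-\Phi(\epsilon)
\]
bounds the average gain from choosing the submodel again after the response has been perturbed by $r\xi$. The key step is that this gain is negligible compared with the energy $nr^2$ of the perturbation.

\begin{lemma}
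Under the conditions of Theorem 1, $\sup_{t\le r\le1}\psi(r)/(nr^2)\to0$ in probability.
\end{lemma}

\section{Application to particular error distributions}

Since $n/\ln p_n=t_n^{-2}$, the critical size is $k_n^*=t_n^{-2}/J(t_n)$. The table gives orders of magnitude, each distribution being standardized.

\begin{center}
\begin{tabular}{l|c|c}\hline
Error distribution & $J(t)$ & $k_n^*$\\ \hline
Normal; ${\rm Beta}(\alpha,\alpha)$, $\alpha\ge2$ & $1$ & $n/\ln p_n$\\
${\rm Beta}(\alpha,\alpha)$, $1<\alpha<2$ & $t^{\alpha-2}$ & $(n/\ln p_n)^{\alpha/2}$\\
Uniform; ${\rm Beta}(\alpha,\alpha)$, $\alpha<1$ & $t^{-1}$ & $(n/\ln p_n)^{1/2}$\\
Sub-Gaussian with an atom & $t^{-1}$ & $(n/\ln p_n)^{1/2}$\\
Density $\propto|x|^{\alpha-1}e^{-x^2/2}$, $0<\alpha<1$ & $t^{\alpha-1}$ & $(n/\ln p_n)^{(1+\alpha)/2}$\\ \hline
\end{tabular}
\end{center}

For the beta distributions, take an interval whose inner end is at distance $x$ from the nearer endpoint of the support. If $x\ge t$, then $f\asymp x^{\alpha-1}$ and $u\asymp x^\alpha$, so the ratio defining $J$ is of order $\min\{x^{-1},x^{\alpha-2}\}$. If $x<t$, it is of order $\min\{t^{-1},x^\alpha t^{-2}\}$. In the last two rows the order of the supremum is attained at the atom or the pole, where $u\asymp1$.

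In two situations no logarithmic factor is lost. First, part (i) of Theorem 1 covers the whole range $k_n\ln p_n=o(n)$ considered in \cite{LC}, and needs no moment beyond the variance.

Second, let the errors be ${\rm Beta}(\alpha,\alpha)$ with $1<\alpha<2$ and density $f_0$. Let $\chi$ be the minimum of 1 and $t^{-1}$ times the distance to the endpoints, and split $f_0=f_0\chi^2+f_0(1-\chi^2)$. The functional $g\mapsto\int(g')^2/g$ is subadditive and does not increase under convolution with a probability density. Its value on the first part is $O(t^{\alpha-2})$. The second part has mass $O(t^\alpha)$, so after convolution with $N(0,t^2)$ its value is also $O(t^{\alpha-2})$. Hence ${\cal I}(t)=O(t^{\alpha-2})$. By Theorems 1 and 2, the worst-case probability in Corollary 2 tends to 0 or to 1 according as
\[
k_n\big/(n/\ln p_n)^{\alpha/2}\ \text{ tends to 0 or to }\infty .
\]
For the semicircle law, for example, the critical order is exactly $(n/\ln p_n)^{3/4}$.

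We close with the limits of these results. The designs in Theorem 2 are worst cases. They are highly collinear and exploit the bound on the model size, and we do not claim that uniform errors cause trouble for typical designs. Theorem 2 concerns the selection of at least one noise feature, not the proportion selected. Theorem 1 says nothing about irrelevant features in $A$, which may act as proxies for weak relevant ones. Finally, $\gamma$ is fixed throughout. A sequence $\gamma_n\to1$ in an ultra-high dimensional space, as used in the simulations of \cite{LC}, lies on the boundary of Corollary 1 and is not decided by it.

\appendix
\section{Appendix}

\subsection{Proof of Lemma 1}

\begin{proof}
There are at most $(p+1)^k\le e^{2L}$ projections $\bar H(s)$, each of rank at most $k+1$. The unit sphere of each range has a $1/2$-net of at most $5^{k+1}$ points, and $\|\bar H(s)V\|$ is at most twice the maximum of $\ip{z}{V}$ over this net. The sub-Gaussian tail bound and a union bound give the first claim. Under (ii) we may therefore take $R=CL$.

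Under (i), split each error into the centered versions of $\epsilon_i1\{|\epsilon_i|\le M\}$ and $\epsilon_i1\{|\epsilon_i|>M\}$. This gives
\[
EZ(\epsilon)\le CM^2L+2nE[\epsilon_1^21\{|\epsilon_1|>M\}]
\]
for every $M$, so $EZ(\epsilon)=o(n)$. Take $R=\{n(L+\Delta^*+EZ(\epsilon))\}^{1/2}$ and apply Markov's inequality.
\end{proof}

\subsection{Proof of Lemma 2}

\begin{proof}
The function $g(u)=Ju+\sqrt{Ju}$ is increasing and concave. By the definition of $J$,
\[
P(a\le\epsilon_1\le a+t)\le t\,g(P(\epsilon_1\ge a))\quad\text{for every }a.
\]
Let $\varphi_r$ be the $N(0,r^2)$ density, $z_0=2\sqrt{\ln n}$ and $\tau=t/z_0\le t$. Jensen's inequality gives
\[
E\int_{\epsilon_1-\tau}^{\epsilon_1}\varphi_r(x-a)\,da
=\int P(a\le\epsilon_1\le a+\tau)\varphi_r(x-a)\,da\le t\,g(1-F_r(x)).
\]
Suppose that $|x-\epsilon_1|\le z_0r$ and $|a-\epsilon_1|\le\tau$. Then $(x-a)^2-(x-\epsilon_1)^2\le3r^2$, so $\varphi_r(x-a)\ge e^{-3/2}\varphi_r(x-\epsilon_1)$. Therefore
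\[
E[\varphi_r(x-\epsilon_1);\,|x-\epsilon_1|\le z_0r]\le e^{3/2}z_0\,g(1-F_r(x)).
\]
For $|z|>z_0$ we have $\varphi_1(z)\le Ce^{-z_0^2/5}P(\xi_1\ge z)^{1/2}$. Also $e^{-z_0^2/5}/r\le n^{-4/5}\sqrt n\le1$. By Jensen's inequality again,
\[
E[\varphi_r(x-\epsilon_1);\,|x-\epsilon_1|>z_0r]\le C\sqrt{1-F_r(x)}\le Cg(1-F_r(x)),
\]
where the last step uses $J\ge c$. Adding the two bounds gives $f_r(x)\le Cz_0\,g(1-F_r(x))$. The same argument for $-\epsilon_1$ gives the bound with $F_r(x)$.
\end{proof}

\subsection{Proof of Lemma 3}

\begin{proof}
The function $\psi$ is convex and even, with $\psi(0)=0$. It is thus nonnegative and nondecreasing on $[0,\infty)$. Let $r_i=2^it$, for those $i\ge0$ with $r_i<2$. There are $O(\ln n)$ such scales, and it suffices to prove that
\[
\Psi:=E\max_i\frac{\psi(r_i)}{nr_i^2}\to0 .
\]

The gradient of $\Phi_s$ is
\begin{equation}\label{grad}
\begin{split}
a_s(v)&=v-w_sQ(s)(\mu+v)\\
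&=[H(s)v-w_sQ(s)\mu]+(1-w_s)Q(s)v .
\end{split}
\end{equation}
The vector in brackets lies in the range of $\bar H(s)$. Hence, for all $v$ and $v'$,
\begin{align}
\bar a(v):=\max_{s\in{\cal T}}\|a_s(v)\|&\le\sqrt{Z(v)}+C\sqrt R+CL\|v\|/n,\label{norm}\\
\max_{s\in{\cal T}}\ip{a_s(v)}{v'}&\le\{\sqrt{Z(v)}+C\sqrt R\}\sqrt{Z(v')}+CL\|v\|\|v'\|/n.\label{inner}
\end{align}
Let $a(v)=a_s(v)$ for the first $s$, in a fixed ordering, that attains $\Phi(v)$. This is a subgradient of $\Phi$. With $Y=\epsilon+r\xi$ we therefore have
\begin{equation}\label{basic}
\Phi(Y)-\Phi(\epsilon)\le\ip{a(Y)}{r\xi}.
\end{equation}
We derive three bounds on $\Psi$. The first two assume (ii), so that $R=O(L)$.

\medskip
\noindent{\it Bound in terms of $k$.} By (\ref{inner}), Lemma 1 and the Cauchy--Schwarz inequality, $E\ip{a(Y)}{\xi}\le CL$ for $r\le2$. Thus $E\psi(r)\le CrL$, and summing over the scales gives
\begin{equation}\label{B1}
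\Psi\le\frac{CL}{nt}=C\sqrt{kL/n}.
\end{equation}

\noindent{\it Bound in terms of $J$.} Fix $r\in[t,2]$ and put
\[
b_l={\rm sign}\{F_r(Y_l)-1/2\},\qquad b_l'=\frac{b_l}{2\sqrt{u_r(Y_l)}} .
\]
Since $F_r(Y_l)$ is uniform, both variables are centered. Direct integration gives, for every $x$,
\[
E[b_l;Y_l>x]=u_r(x),\quad E[b'_l;Y_l>x]=\sqrt{u_r(x)},\quad E[r\xi_l;Y_l>x]=r^2f_r(x).
\]
Let $G$ be nondecreasing and of at most linear growth, and let $V$ be any of $b_l$, $b_l'$, $r\xi_l$. Fubini's theorem gives
\[
E[G(Y_l)V]=\int E[V;Y_l>x]\,dG(x).
\]
It applies because $Y_l$ has all moments and $E|V|^{3/2}<\infty$. By convexity of $\Phi$, the $l$th coordinate of $a(Y)$ is such a function of $Y_l$ when the other coordinates of $Y$ are fixed. Applying Lemma 2 and summing over $l$, we get
\begin{equation}\label{major}
E\ip{a(Y)}{r\xi}\le Cr^2\sqrt{\ln n}\,\left\{J\,E\ip{a(Y)}{b}+\sqrt J\,E\ip{a(Y)}{b'}\right\}.
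\end{equation}

The coordinates of $b$ are independent signs, so $E\ip{a(Y)}{b}\le CL$ by (\ref{inner}) and Lemma 1. Next, $P(|b_l'|>x)\le1/(2x^2)$, and hence
\[
\sum_lE[b_l'^2;|b_l'|\le\sqrt n]\le Cn\ln n,\qquad
\sum_lE[|b_l'|^{3/2};|b_l'|>\sqrt n]\le Cn^{3/4}.
\]
As the Euclidean norm is at most the $\ell_{3/2}$ norm, it follows that $(E\|b'\|^{3/2})^{2/3}\le C\sqrt{n\ln n}$. By (\ref{norm}) and Lemma 1, $(E\bar a(Y)^3)^{1/3}\le C\sqrt L$. H\"older's inequality now gives $E\ip{a(Y)}{b'}\le C\sqrt{Ln\ln n}$. Insert these bounds in (\ref{major}) and sum over the scales to obtain
\begin{equation}\label{B2}
\Psi\le C(\ln n)^{3/2}JL/n+C(\ln n)^2\sqrt{JL/n}.
\end{equation}

\noindent{\it Bound in terms of $\cal I$.} This bound holds under either (i) or (ii). Let $W$ be a standard Brownian motion in $\mathbb R^n$ independent of $\epsilon$. Put
\[
Y^r=\epsilon+W(r^2),\qquad S^r=E\{W(r^2)/r^2\mid Y^r\}.
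\]
Differentiating $f_r(x)=E\varphi_r(x-\epsilon_1)$ shows that $S^r_l=-(f_r'/f_r)(Y^r_l)$, which is Tweedie's formula. In particular, $E\|S^t\|^2=n{\cal I}(t)$.

For $r\ge t$, the conditional mean of $W(t^2)/t^2$ given $\epsilon$ and $\{W(x):x\ge r^2\}$ is $W(r^2)/r^2$. Since later increments are independent of $(\epsilon,W(r^2))$, we have
\[
S^r=E\{W(t^2)/t^2\mid Y^{r'},\ r'\ge r\}.
\]
Thus $S^r$ is a reverse martingale, and Doob's inequality gives $E\max_i\|S^{r_i}\|^2\le4n{\cal I}(t)$. The function $\bar a$ is convex, so $\bar a(Y^r)$ is a submartingale. Doob's inequality, (\ref{norm}) and Lemma 1 give $E\max_i\bar a(Y^{r_i})^2\le CR$.

Now write the right side of (\ref{basic}) as
\[
r^2\ip{a(Y^r)}{S^r}+D_r,\qquad D_r=\ip{a(Y^r)}{W(r^2)-r^2S^r}.
\]
Given $Y^r$, the coordinates of $W(r^2)-r^2S^r$ are independent and centered, with variances at most $E\{\max_lW_l(r^2)^2\mid Y^r\}$. Therefore
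\[
E|D_r|\le\{E\bar a(Y^r)^2\}^{1/2}\{E\max_lW_l(r^2)^2\}^{1/2}\le Cr\sqrt{R\ln n}.
\]
Taking conditional expectations given $\epsilon$ in (\ref{basic}), we find
\begin{equation}\label{B3}
\begin{split}
\Psi&\le\frac1nE\max_i\bar a(Y^{r_i})\|S^{r_i}\|+\sum_i\frac{E|D_{r_i}|}{nr_i^2}\\
&\le C\sqrt{\frac{R\,{\cal I}(t)}{n}}+C\sqrt{\frac{R\ln n}{n\ln p}} .
\end{split}
\end{equation}

The last term tends to zero because $R=o(n)$ and $p\ge n$. Under (i), ${\cal I}(t)$ is at most the Fisher information of the errors, so (\ref{B3}) tends to zero. Under (ii), the smallest of (\ref{B1}), (\ref{B2}) and (\ref{B3}) tends to zero.
\end{proof}

\subsection{Proof of Theorem 1}

We use three standard inequalities, each valid for $x>0$.
\begin{itemize}
\item A $K$-Lipschitz function of $\xi$ exceeds its mean by more than $x$ with probability at most $e^{-x^2/(2K^2)}$.
\item For $n'\ge m$, the least singular value of an $n'\times m$ standard Gaussian matrix is below $\sqrt{n'}-\sqrt m-x$ with probability at most $e^{-x^2/2}$ \cite{DS}.
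\item $P(\chi_m^2>m+2\sqrt{mx}+2x)\le e^{-x}$ \cite{LM}.
\end{itemize}

\begin{proof}
The constant $C_1$ will be fixed in Step 2. By Lemmas 1 and 3 we can choose $\eta=\eta_n\to0$ so slowly that $\eta^2n/R\to\infty$ and, with probability tending to 1,
\[
\big|\|\epsilon\|^2-n\big|\le\eta n,\qquad Z(\epsilon)\le R,\qquad \psi(r)\le\eta nr^2\quad(t\le r\le1).
\]
Condition on such an $\epsilon$. All $o(1)$ terms below are non-random and uniform in $\epsilon$ and in the submodels.

For $F\subset N$ with $1\le m=\nu(F)\le k$, the matrix $G_F=X(F)\Sigma_{FF}^{-1/2}$ is standard Gaussian and has the same span as $X(F)$. Define
\[
V=\min_{s\in{\cal T}}w_s\RSS(s),\qquad
g_s=\Phi(\epsilon)-\Phi_s(\epsilon)=\tfrac12\{w_s\RSS(s)-V\},
\]
\[
M(v)=\max_{s\in{\cal T}}\{\ip{a_s(\epsilon)}{v}-g_s\}.
\]
The function $M$ is convex, and it is $C\sqrt R$-Lipschitz by (\ref{norm}). Convexity of each $\Phi_s$ gives $M(v)\le\Phi(\epsilon+v)-\Phi(\epsilon)$. The conditional mean of $M(r\xi)$ is therefore at most $\psi(r)$.

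\medskip
\noindent{\it Step 1: Uniform bounds for the noise features.} We claim that, with probability tending to 1, the following hold for all such $F$, all $s\subset A$ with $\nu(s)\le k$ and all $\theta\in\mathbb R^m$:
\begin{gather}
\|Q(s)G_F\theta\|^2\ge(1-o(1))n\|\theta\|^2,\label{E1}\\
\RSS(s)-\RSS(s\cup F)\le(CL/n)\RSS(s),\label{E2}\\
\|G_F^T\epsilon\|^2/\|\epsilon\|^2\le2m\ln(p/m)+o(m\ln p),\label{E3}\\
M(G_F\theta)\le32\eta n\|\theta\|^2+2\eta m\ln p\quad\text{if }\|\theta\|\le1/4.\label{E4}
\end{gather}

There are at most $e^{4L}$ pairs $(s,F)$, so the singular value bound with $x=C\sqrt L$ gives (\ref{E1}). The $\chi^2$ bound similarly gives $\|G_F^TQ(s)y\|^2\le CL\,\RSS(s)$, which together with (\ref{E1}) yields (\ref{E2}). The left side of (\ref{E3}) is $\chi^2_m$. Taking $x=m\ln(ep/m)+m\sqrt{\ln p}$, the total failure probability in (\ref{E3}) is at most $\sum_{m\ge1}e^{-m\sqrt{\ln p}}\to0$.

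For (\ref{E4}), let ${\cal N}_m$ be a $1/2$-net of the unit sphere of $\mathbb R^m$ with at most $5^m$ points. For $z\in{\cal N}_m$ and $r=2^it\sqrt m\le1$ with $i\ge0$, Gaussian concentration gives
\[
P\{M(rG_Fz)>2\eta nr^2\}\le\exp\left\{-\frac{\eta^2n}{CR}\,4^im\ln p\right\}.
\]
Since $\eta^2n/R\to\infty$, the sum of these probabilities over $i$, $z$, $F$ and $m$ tends to zero. Given $\|\theta\|\le1/4$, take the smallest $r=2^it\sqrt m$ with $r\ge2\|\theta\|$. Then $r\le\max\{4\|\theta\|,t\sqrt m\}\le1$. The convex hull of $r{\cal N}_m$ contains the ball of radius $r/2$, and hence contains $\theta$. Convexity of $M$ gives $M(G_F\theta)\le2\eta nr^2$, which proves (\ref{E4}).

\medskip
\noindent{\it Step 2: The selected part of $A$ belongs to $\cal T$.} Put $s=\hat s\cap A$, $F=\hat s\cap N$, $m=\nu(F)$ and $\ell=\nu(\hat s)$. There is nothing to prove if $m=0$, so assume $m\ge1$. For any $s'\subset A$ with $\nu(s')\le k$,
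\[
\RSS(s')=\|\epsilon\|^2+\Delta(s')+2\ip{Q(s')\mu}{\epsilon}-\|H(s')\epsilon\|^2,
\]
and so
\begin{equation}\label{rss}
\left|\RSS(s')-\|\epsilon\|^2-\Delta(s')\right|\le2\sqrt{R\Delta(s')}+R .
\end{equation}
Let $s^*$ attain $\Delta^*$. The optimality of $\hat s$ and (\ref{E2}) give
\[
\RSS(s)\le(1+CL/n)\RSS(s^*)\le\|\epsilon\|^2+CR .
\]
By (\ref{rss}), $\Delta(s)\le CR$, with a constant that does not involve $C_1$. We choose $C_1$ larger than this constant, so that $s\in{\cal T}$. Inequality (\ref{rss}) also shows that $V=n(1+o(1))$.

\medskip
\noindent{\it Step 3: Comparison of gain and penalty.} Let $\theta$ be the least squares coefficient of $G_F$ in the model $\hat s$. Then $\RSS(\hat s)=\|Q(s)(y-G_F\theta)\|^2$ and $\|Q(s)G_F\theta\|^2=\RSS(s)-\RSS(\hat s)$. By (\ref{E1}) and (\ref{E2}), $\|\theta\|^2\le CL/n$, so (\ref{E4}) applies to $-\theta$.

By (\ref{grad}), $w_sQ(s)y=\epsilon-a_s(\epsilon)$. Expanding the square,
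\begin{equation}\label{gain}
\begin{split}
w_s\RSS(\hat s)&=V+2g_s-2\ip{\epsilon-a_s(\epsilon)}{G_F\theta}+w_s\|Q(s)G_F\theta\|^2\\
&\ge V-2\ip{G_F^T\epsilon}{\theta}-2M(-G_F\theta)+(1-o(1))n\|\theta\|^2\\
&\ge V-(1+o(1))\|G_F^T\epsilon\|^2/n-4\eta m\ln p\\
&\ge V-2m\ln(p/m)-o(m\ln p).
\end{split}
\end{equation}
The third line uses (\ref{E4}) and minimizes a quadratic in $\theta$. The last line uses (\ref{E3}).

The increments
\[
\lambda_j=\pi(j)-\pi(j-1)=\ln n+2\gamma\ln\frac{p-j+1}{j}
\]
are nonincreasing in $j$, so $w_{\hat s}\ge w_se^{m\lambda_\ell/n}$. Since $w_{\hat s}\RSS(\hat s)\le V$ and $m\lambda_\ell\le CL=o(n)$,
\[
w_s\RSS(\hat s)\le Ve^{-m\lambda_\ell/n}\le V-(1-o(1))m\lambda_\ell .
\]
Comparing this with (\ref{gain}) gives $\lambda_\ell\le2\ln(p/m)+o(\ln p)$. Equivalently, $m\le p^{1-\gamma+o(1)}n^{-1/2}\ell^\gamma$, which is (\ref{main}).
\end{proof}

\subsection{Proof of Theorem 2}

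We build a design in which choosing a submodel amounts to choosing the $m$ largest among $d$ errors. Many errors lie within $t$ of the cut-off, and a noise feature profits by reordering them.

\begin{proof}
\noindent{\it Step 1: Parameters.} Choose an interval $[x,x+t]$ whose values $f=f(x,t)$ and $u=u(x,t)$ satisfy $\min\{f,f^2\}/u\ge J/2$. Changing the sign of the response if necessary, assume $u=P(\epsilon_1\ge x)$. Let $\omega=LJ/(n\ln n)\to\infty$, and put
\[
K=\omega^{1/4}\sqrt{\ln n},\qquad h=\frac{K}{\min\{1,f\}},
\]
\[
d=\left\lfloor\frac{n}{2\max\{1,f\}}\right\rfloor,\qquad m=\lfloor d(u-ft/2)\rfloor .
\]
Both $f$ and $J$ are at most $1/t$, so $d\to\infty$ and $k\to\infty$. For large $n$ we have
\begin{equation}\label{par1}
h^2m\le K^2n/J=o(L),\qquad m\le n/J=o(L/\ln n),
\end{equation}
\begin{equation}\label{par2}
hdft^2\ge\frac{K\ln p}{3},\qquad dft\ge\frac{(dft)^2}{du}\ge\frac{J\ln p}{6}\to\infty .
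\end{equation}
Since the errors are sub-Gaussian, $h>2\max_l|\epsilon_l|$ with probability tending to 1.

\medskip
\noindent{\it Step 2: The design.} Let $q=\lfloor(k-1)/2\rfloor$, and write $m=m_1+\dots+m_q$ with integers $0\le m_i\le\lceil m/q\rceil$. Reserve the coordinates $[d]=\{1,\dots,d\}$ of $\mathbb R^n$. For each $i\le q$ reserve four further coordinates: two unit vectors $e_i,e_i'$, which we call anchors, and a coordinate plane $W_i$. If $k-1$ is odd, reserve one more anchor $e_0$. There are $k-1$ anchors, and there is room for all these coordinates because $d\le n/2$ and $k=o(n)$.

To the sets $S\subset[d]$ of size $m_i$ assign distinct points $z_{i,S}$ on the unit circle of $W_i$. Write $\one_S$ for the indicator vector of $S$. For a large number $B$, the features in $A$ are
\[
v_{i,S}=B^2e_i+Bz_{i,S}+h\one_S,\qquad v'_{i,S}=B^2e_i'-Bz_{i,S},
\]
together with $B^2e_0$ if $e_0$ is present. By (\ref{par1}), $m_i\le1+o(\ln p/\ln n)$, so $\nu(A)\le n^2p^{o(1)}<p$. All the remaining features are independent standard Gaussian noise features.

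Give $v_{i,S}$ and $v'_{i,S}$ the coefficient $1/\binom{d}{m_i}$, and give $B^2e_0$ the coefficient 1. Then
\[
\mu=B^2(\text{sum of the anchors})+(hm/d)\one_{[d]} .
\]
A \emph{matched} submodel consists of one pair $v_{i,S_i},v'_{i,S_i}$ for each $i$, and $B^2e_0$ if present. It has size $k-1$, and its features sum to $\mu+c$, where
\begin{equation}\label{code}
c=h\sum_i\one_{S_i}-(hm/d)\one_{[d]} .
\end{equation}
Every $m$-element set $S\subset[d]$ gives a vector $c(S)=h\one_S-(hm/d)\one_{[d]}$ of this form. These vectors all have the same squared norm, which is at most $h^2m$. Hence $\Delta^*=o(L)$, whatever the value of $B$.

Let $\Pi$ be the projection that deletes the anchor coordinates. Let $S_0$ index the $m$ largest of $\epsilon_1,\dots,\epsilon_d$, with ties broken by index. If $h>2\max_l|\epsilon_l|$, then $c(S_0)$ minimizes $\|\Pi(\epsilon-c)\|^2$ among the vectors (\ref{code}). To see this, let $n_l$ be the number of sets $S_i$ containing $l$. Up to an additive constant, the objective is $h^2\sum n_l^2-2h\sum n_l\epsilon_l$, and $\sum n_l=m\le d$. Moving one unit from a coordinate with $n_l\ge2$ to an empty coordinate lowers it. The minimum is therefore attained with all $n_l\le1$, and then by $S_0$.

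Put $r_0=\Pi(\epsilon-c(S_0))$. By (\ref{par1}), $\|r_0\|^2=n(1+o_p(1))$.

\medskip
\noindent{\it Step 3: Submodels without noise features.} Fix $n$, an error vector with $h>2\max_l|\epsilon_l|$, and $s\subset A$ with $\nu(s)\le k$. Suppose that $\RSS(s)$ stays bounded along a sequence $B\to\infty$. Then each anchor occurs in some feature of $s$, so $\nu(s)\ge k-1$. Moreover, the fitted coefficients of the features at each anchor sum to $1+O(B^{-2})$. At most one anchor has two features, and the others have one.

If group $i$ has just two features, with labels $S$ and $S'$, the $W_i$-component of the fit is $B(z_{i,S}-z_{i,S'})+O(1/B)$. Boundedness forces $S=S'$, and this component then tends to zero.

Suppose that group $i$ has three features. Let $S\ne S''$ be the labels at the doubled anchor, with coefficients $\vartheta$ and $1-\vartheta+O(B^{-2})$, and let $S'$ be the label at the other anchor. Boundedness forces
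\[
\vartheta z_{i,S}+(1-\vartheta)z_{i,S''}-z_{i,S'}\to0 .
\]
A line meets a circle in at most two points. So either $S'=S$ and $\vartheta\to1$, or $S'=S''$ and $\vartheta\to0$.

In all cases the contribution of group $i$ to the first $d$ coordinates of the fit tends to $h\one_{S'}$. The fit tends to zero on all the planes $W_i$ except possibly one. By Step 2,
\begin{equation}\label{free}
\liminf_{B\to\infty}\RSS(s)\ge\|r_0\|^2-2\max_l\epsilon_l^2=\|r_0\|^2-O_p(\ln n).
\end{equation}
We have also shown that $\RSS(s)\to\infty$ if $\nu(s)<k-1$.

\medskip
\noindent{\it Step 4: A better submodel with one noise feature.} Let $\xi$ be the first noise feature, and put $Y=\epsilon+t\xi$. By Chebyshev's inequality and (\ref{par2}), the numbers of $l\le d$ with $\epsilon_l\ge x$ and with $\epsilon_l>x+t$ are $du+o_p(dft)$ and $d(u-ft)+o_p(dft)$. Hence, among the indices $l\le d$ with $\epsilon_l\in[x,x+t]$, there are $(1/2+o_p(1))dft$ inside $S_0$ and $(1/2+o_p(1))dft$ outside it.

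The vector $\xi$ is independent of $\epsilon$, and $P(\xi_l\ge1)>0.15$. So with probability tending to 1, at least $dft/20$ of the indices inside have $\xi_l\le-1$, and hence $Y_l\le x$. Likewise at least $dft/20$ of those outside have $\xi_l\ge1$, and hence $Y_l\ge x+t$. Exchanging them in pairs produces an $m$-element set $S_1$ with
\[
\sum_{l\in S_1}Y_l-\sum_{l\in S_0}Y_l\ge dft^2/20 .
\]

Let $s_1$ consist of $\xi$ and a matched submodel for $c(S_1)$, so that $\nu(s_1)=k$. Give $\xi$ the coefficient $-t$. Give the other features coefficients $1+O(B^{-2})$, chosen to fit the anchor coordinates exactly. Using (\ref{par2}), we obtain
\begin{equation}\label{noisy}
\begin{split}
\limsup_{B\to\infty}\RSS(s_1)&\le\|\Pi(Y-c(S_1))\|^2\\
&\le\|r_0+t\Pi\xi\|^2-hdft^2/10\\
&\le\|r_0\|^2+O_p(\ln p)-K\ln p/30 .
\end{split}
\end{equation}

The bounds (\ref{free}) and (\ref{noisy}) do not involve $B$, and $K\to\infty$. So on an event of probability tending to 1, the following holds for all sufficiently large $B$. Every $s\subset A$ with $\nu(s)\le k$ satisfies
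\[
n\ln\frac{\RSS(s)}{\RSS(s_1)}\ge\frac{K\ln p}{40}\max\{1,k-\nu(s)\}.
\]
By Fatou's lemma we can choose a non-random $B=B_n$ for which these inequalities hold with probability tending to 1. On the other hand,
\[
\pi(k)-\pi(\nu(s))\le(1+2\gamma)(k-\nu(s))\ln p .
\]
For every fixed $\gamma$, therefore, $s_1$ has smaller EBIC than every admissible submodel of $A$, with probability tending to 1. This proves the first assertion.

\medskip
\noindent{\it Step 5: Beta errors.} Let $1<\alpha<2$, and take the interval of length $t$ ending at the right endpoint of the support. Then $f\asymp t^{\alpha-1}$ and $u=ft\asymp t^\alpha$. Now put $\omega=kt^\alpha\to\infty$ and $K=\omega^{1/4}$, and define $h$, $d$, $m$ as before. We have
\[
h^2m\le CL/\sqrt\omega=o(L),\qquad m\le CLt^{2\alpha-2}/\omega=o(L/\ln n),
\]
where the second bound uses $t\le n^{-(1-\kappa)/2}$. Also $hdft^2\ge K\ln p/3$ and $(dft)^2/(du)=dft\to\infty$. Since the errors are bounded and $h\to\infty$, eventually $h>2\max_l|\epsilon_l|$. These facts, with $k\to\infty$ and $K\to\infty$, are all that Steps 2--4 use.
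\end{proof}

\end{document}
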